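# Failure Automata on a Budget: A Short Soundness Proof for Trace Abstraction Modulo Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trace abstraction modulo probability, due to Smith, Hsu, and Albarghouthi, verifies accuracy guarantees by covering a program's traces with *failure automata*. Its central theorem says that the label on the accepting node of a well-labeled automaton bounds the total failure probability of all accepted traces. The original proof combines an induction on branches, the soundness of a program logic, and an unrolling of loops through regular expressions. We prove the theorem with a single union bound, taken over the steps of one random run. The setting is the original one: sampling is discrete, branches carry complementary guards, and every edge is assigned a nonnegative failure probability. Loops need no separate treatment, and termination is not assumed. Soundness of the proof rule follows, as does soundness of the verification algorithm, given a correct procedure for labeling single traces.

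## 1 Introduction

Many randomized algorithms are correct only with high probability. A typical guarantee says that, from every input satisfying a precondition, the output violates a postcondition with probability at most $\beta$. Smith, Hsu, and Albarghouthi [2019] showed how to establish such guarantees automatically, even for programs with unbounded state and symbolic parameters. Their method represents sets of traces by finite automata whose nodes carry two labels: an assertion, and a bound on the probability that the assertion has failed.

The method rests on one theorem, which turns local checks on the edges of an automaton into a bound on a sum over all of its traces. In this paper, we give a short and direct proof of that theorem.

### 1.1 An Overview of the Proof

**The Theorem.** Write $\lambda(q)$ for the assertion at node $q$ and $\kappa(q)$ for its numerical label, and call the increase of $\kappa$ across an edge the *cost* of the edge. An automaton $A$ is *well-labeled* if $\kappa$ starts at zero, ends at a function of the inputs, and each cost is nonnegative and bounds the probability that the edge breaks the assertion. For such an automaton, with discrete sampling and complementary guards at branches, the theorem states that

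$$
\sum_{\tau\in\mathcal L(A)} \Pr\big[\tau \text{ runs to completion and violates } \lambda(q^{\mathsf{ac}})\big]\;\le\;\kappa(q^{\mathsf{ac}})
$$

from every state that satisfies the initial assertion.

**The Original Proof.** Smith et al. follow the shape of the automaton. A single path is handled by the soundness of the union bound logic aHL [Barthe et al. 2016]. Acyclic automata are handled by induction on the number of branches, using a strengthened statement and a three-way split of the intermediate distribution. For cycles, they sketch a reduction to the acyclic case: convert the automaton to a regular expression, truncate the stars, convert back to minimal automata, transfer the labels, and take a limit.

**Summing over Steps.** We run the automaton at random with a budget of $\kappa(q^{\mathsf{ac}})$, and make the run pay the cost of each edge it takes. The costs along an accepting execution telescope to exactly this budget, so no such execution is lost. A run that fails must break the assertion at some step, and each step does so with probability at most the amount paid for it. The failure probability is therefore at most the expected total payment, which is at most the budget.

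Stopping a process when its summed conditional probabilities reach a threshold is a classical device (§6). Our contribution is to observe that a well-labeling supplies exactly what this device needs, so that the structural argument can be dropped altogether.

### 1.2 Outline and Contributions

We illustrate the argument on a loop (§2) and recall the program model (§3). Our results are the following.

- **Soundness of failure automata (§4):** We prove the soundness theorem for well-labeled automata and derive the proof rule from it. The same proof works when costs are nonnegative only on reachable steps. An example shows that nonnegativity cannot be dropped.
- **Soundness of the algorithm (§5):** We derive soundness of the verification algorithm, provided that its automata keep well-formed control flow. As in §5 of Smith et al., the procedure that labels single traces is assumed correct. We do not revisit its implementation by synthesis and interpolation.

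We close with related work (§6) and conclusions (§7).

## 2 Overview and Illustration

The following program has inputs $n\in\mathbb N$ and $p\in[0,1]$. It performs $n$ operations, each faulty with probability $p$, and records in $u$ whether a fault has occurred.

```
i ← 0
while i < n do
    y ∼ bern(p);  u ← u ∨ y;  i ← i + 1
```

Starting from $\neg u$, we want $\neg u$ to hold at the end except with probability $pn$. We label the control-flow graph as follows.

| Node | $\lambda$ | $\kappa$ | Outgoing edge | Target | Cost |
|---|---|---|---|---|---|
| in | $\neg u$ | $0$ | $i\gets 0$ | h | $0$ |
| h | $\neg u\wedge i\le n$ | $pi$ | $\mathsf{assume}(i<n)$ | b1 | $0$ |
| | | | $\mathsf{assume}(i\ge n)$ | ac | $p(n-i)$ |
| b1 | $\neg u\wedge i<n$ | $pi$ | $y\sim\mathsf{bern}(p)$ | b2 | $p$ |
| b2 | $\neg u\wedge\neg y\wedge i<n$ | $p(i+1)$ | $u\gets u\vee y$ | b3 | $0$ |
| b3 | $\neg u\wedge i<n$ | $p(i+1)$ | $i\gets i+1$ | h | $0$ |
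| ac | $\neg u$ | $pn$ | none | | |

**Paying as We Go.** This automaton accepts infinitely many traces, so adding a bound of $pn$ for each trace would prove nothing. Follow a single run instead. On reaching a node, the run has paid the current value of that node's $\kappa$, so it pays $pn$ in all. Only the sampling edge can break the assertion. It does so with probability $p$, and the run pays $p$ each time it takes that edge. Hence the failure probability is at most $pn$.

## 3 Preliminaries

This section recalls the model of Smith et al. [2019, §3].

### 3.1 Program Model and Semantics

**States and Statements.** A *state* assigns values to a set $V$ of variables. We write $S$ for the set of states and $\overline U$ for $S\setminus U$. A *distribution* is a countably supported measure of total mass at most $1$. Each statement $\mathit{st}$ maps a state $s$ to a distribution $[\![\mathit{st}]\!](s)$ over states:

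- the assignment $v\gets g$ gives the point mass at $s[v\mapsto g(s)]$;
- the sampling statement $v\sim d$ gives the law of $s[v\mapsto a]$, where $a$ is drawn from the distribution $d(s)$;
- the guard $\mathsf{assume}(b)$ gives the point mass at $s$ if $b$ holds in $s$, and the zero distribution otherwise.

There are distinguished sets $V^{\mathsf{in}}\subseteq V^{\mathsf{det}}\subseteq V$ of *input* and *deterministic* variables. We use only two facts about them: no statement writes to an input, and no sampling statement writes to a deterministic variable.

**Traces.** A *trace* $\tau=\mathit{st}_1;\cdots;\mathit{st}_m$ executes its statements in order, so that

$$
[\![\tau]\!](s_0)(U)\;=\sum_{s_1,\dots,s_m\,:\;s_m\in U}\ \prod_{j=1}^m [\![\mathit{st}_j]\!](s_{j-1})(s_j). \tag{1}
$$

### 3.2 Automata and Their Executions

**Automata.** An *automaton* $A$ is a finite directed graph whose edges carry statements, with an initial node $q^{\mathsf{in}}$ and an accepting node $q^{\mathsf{ac}}$. Its language $\mathcal L(A)$ consists of the traces along paths from $q^{\mathsf{in}}$ to $q^{\mathsf{ac}}$. Control flow must be *well-formed*: no edge leaves $q^{\mathsf{ac}}$, at most two edges leave any node, and two edges leaving the same node carry complementary guards.¹ Smith et al. also require that every node can reach $q^{\mathsf{ac}}$, which we will not need.

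A *program* $P$ is an automaton, with semantics $[\![P]\!](s)=\sum_{\tau\in\mathcal L(P)}[\![\tau]\!](s)$.

**Executions.** A *configuration* is a pair $(q,s)$ of a node and a state. An edge leaving $q$ is *enabled* at $(q,s)$ unless it is a guard that is false in $s$. By well-formedness, at most one edge is enabled at any configuration.

An *execution* from $s_0$ is a sequence $(q_0,s_0),\dots,(q_m,s_m)$ with $q_0=q^{\mathsf{in}}$, in which each $(q_{j-1},s_{j-1})$ has an enabled edge $q_{j-1}\xrightarrow{\mathit{st}_j}q_j$ with $[\![\mathit{st}_j]\!](s_{j-1})(s_j)>0$. Its *weight* is the product of these $m$ numbers. It is *accepting* if $q_m=q^{\mathsf{ac}}$.

> ¹ Smith et al. state the last condition for edges with different targets, but their proof applies it at every node with two outgoing edges, and so do we. This reading is necessary. With parallel edges $x\gets0$ and $x\gets1$ from $q^{\mathsf{in}}$ to $q^{\mathsf{ac}}$, the traces would have total mass $2$, and no label in $[0,1]$ could bound the probability of violating the assertion *false*.

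### 3.3 Accuracy Specifications

A *specification* $\vdash_\beta\{\varphi\}\ P\ \{\psi\}$ consists of sets of states $\varphi,\psi$ and a $[0,1]$-valued function $\beta$, which is evaluated in the starting state. It is *valid* if $[\![P]\!](s)(\overline\psi)\le\beta(s)$ for every $s\in\varphi$. The same notation applies to single statements.

## 4 Soundness of Failure Automata

We now define well-labeled automata and prove the main theorem. The routine proofs of its consequences are collected in Appendix A.

**Labels and Costs.** For a function $f$ on states, let $\mathit{wp}(f,\,v\gets g)$ be the function $s\mapsto f(s[v\mapsto g(s)])$. For guards and sampling statements, let $\mathit{wp}(f,\mathit{st})=f$.

**Definition 4.1 (Failure automata; Smith et al. 2019).** A *failure automaton* is an automaton in which each node $q$ carries a set $\lambda(q)\subseteq S$ and a function $\kappa(q):S\to[0,1]$ that depends only on $V^{\mathsf{det}}$. The *cost* of an edge $e=(q\xrightarrow{\mathit{st}}q')$ is the function

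$$c_e=\mathit{wp}(\kappa(q'),\mathit{st})-\kappa(q).$$

The automaton is *well-labeled* if

- **(W1)** $\kappa(q^{\mathsf{in}})=0$, and $\kappa(q^{\mathsf{ac}})$ depends only on $V^{\mathsf{in}}$;

and if $\vdash_{c_e}\{\lambda(q)\}\ \mathit{st}\ \{\lambda(q')\}$ is a valid specification for every edge $e$. Since $c_e\le1$ automatically, this means that

- **(W2)** $c_e(s)\ge0$ for all $s$, and
- **(W3)** $[\![\mathit{st}]\!](s)\big(\overline{\lambda(q')}\big)\le c_e(s)$ for all $s\in\lambda(q)$. ∎

The following is the theorem that Smith et al. call *well-labeled automata soundness*.

**Theorem 4.2 (Soundness of well-labeled automata).** *If $A$ is well-labeled and $s_0\in\lambda(q^{\mathsf{in}})$, then*

$$
\sum_{\tau\in\mathcal L(A)}[\![\tau]\!](s_0)\big(\overline{\lambda(q^{\mathsf{ac}})}\big)\;\le\;\kappa(q^{\mathsf{ac}})(s_0).
$$

*Proof.* Write $F$ for the left side and $B$ for the right side. Call a configuration $(q,s)$ *good* if $s\in\lambda(q)$, and *bad* otherwise.

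Start a random run at $(q^{\mathsf{in}},s_0)$ with budget $B$. At $(q,s)$, the run stops unless there is an enabled edge $e=(q\xrightarrow{\mathit{st}}q')$ whose cost $c_e(s)$ is at most the remaining budget. If there is, it pays $c_e(s)$ and moves to $(q',t)$ with probability $[\![\mathit{st}]\!](s)(t)$, stopping with any leftover probability. Let $C_n$ be the payment at step $n$, or $0$ if none is made. Then $C_n\ge0$ by (W2), and $\sum_nC_n\le B$ by construction.

*Every accepting execution is affordable.* A step from $(q,s)$ to $(q',t)$ costs $\kappa(q')(t)-\kappa(q)(s)$. For an assignment this is the definition of $\mathit{wp}$, and the other statements change no variable on which $\kappa(q')$ depends. By (W1), and because inputs never change, the costs along an accepting execution therefore telescope to $B$. They are nonnegative, so no partial sum exceeds $B$.

*$F$ is at most the probability that the run visits a bad configuration.* Expand $F$ by (1). Since at most one edge is enabled at a time, the nonzero terms are exactly the weights of the accepting executions that end in a bad configuration. Each of these is affordable, so the run performs it with probability equal to its weight. These events are disjoint, because no edge leaves $q^{\mathsf{ac}}$.

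*The union bound.* The run starts in a good configuration. If it visits a bad one, then some step $n$ leads from good to bad; call this event $E_n$. The history before step $n$ determines $C_n$. Given that history, $E_n$ has probability at most $C_n$: this is (W3) if the run pays for a step from a good configuration, and $E_n$ is impossible otherwise. Hence

$$
F\;\le\;\sum_n\Pr[E_n]\;\le\;\sum_n\mathbb E[C_n]\;=\;\mathbb E\Big[\sum_nC_n\Big]\;\le\;B. \qquad ∎
$$

**From Automata to Programs.** Adding these bounds over a cover of the program gives the proof rule of Smith et al.

**Theorem 4.3 (Proof rule).** *Let $A_1,\dots,A_k$ be well-labeled automata such that*

1. $\mathcal L(P)\subseteq\bigcup_i\mathcal L(A_i)$;
2. $\varphi_{\mathsf{pre}}\subseteq\lambda_i(q_i^{\mathsf{in}})$ *and* $\lambda_i(q_i^{\mathsf{ac}})\subseteq\varphi_{\mathsf{post}}$ *for every* $i$;
3. $\sum_i\kappa_i(q_i^{\mathsf{ac}})(s)\le\beta(s)$ *for every* $s\in\varphi_{\mathsf{pre}}$.

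*Then $\vdash_\beta\{\varphi_{\mathsf{pre}}\}\ P\ \{\varphi_{\mathsf{post}}\}$ is valid.*

**The Role of Nonnegative Costs.** Condition (W2) is easy to overlook, because Smith et al. impose it through their requirement that the subscript of a specification be $[0,1]$-valued. It cannot be omitted.

**Example 4.4.** Take the path $q^{\mathsf{in}}\xrightarrow{x\gets0}q_1\xrightarrow{x\gets0}q^{\mathsf{ac}}$, with $\lambda$-labels $S,\emptyset,\emptyset$ and $\kappa$-labels $0,1,0$. Condition (W1) holds. Condition (W3) holds on the first edge, which costs $1$, and vacuously on the second, which costs $-1$. Yet the trace fails with probability $1$, while $\kappa(q^{\mathsf{ac}})=0$. ∎

On the other hand, natural loop labels may leave $[0,1]$, and may violate (W2) in states that never occur. In §2, the exit edge has negative cost when $i>n$ and $p>0$. Labels of the same form appear in the loop example of Smith et al. [2019, §2.3]. Our proof accommodates such labels unchanged.

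**Corollary 4.5 (Relaxed labels).** *Let the $\kappa$-labels be real-valued functions of $V^{\mathsf{det}}$ satisfying (W1) and (W3). Let $s_0\in\lambda(q^{\mathsf{in}})$ with $\kappa(q^{\mathsf{ac}})(s_0)\ge0$. Suppose that $c_e(s)\ge0$ whenever $e$ is enabled at a configuration $(q,s)$ reached by an execution from $s_0$. Then the inequality of Theorem 4.2 holds for $s_0$.*

In §2, every execution reaches node h with $i\le n$, so the corollary applies.

## 5 Soundness of the Verification Algorithm

To prove $\vdash_\beta\{\varphi_{\mathsf{pre}}\}\ P\ \{\varphi_{\mathsf{post}}\}$, the algorithm of Smith et al. [2019, §5] maintains a finite set $\mathcal A$ of failure automata, which starts out empty. Call an automaton *certified* if it is well-labeled and satisfies condition 2 of Theorem 4.3. The algorithm applies the following rules in any order.

**Trace.** Pass an uncovered trace of $P$ to the labeling procedure, and add the resulting automaton to $\mathcal A$. The contract of this procedure is that any automaton it returns is certified.

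**Generalize.** Add an edge satisfying (W2) and (W3) to a member of $\mathcal A$. The result must again be an automaton, so its control flow must remain well-formed.

**Merge.** Suppose that $A_1,A_2\in\mathcal A$ begin with paths carrying the same statements and the same node labels, and that each node on these paths has exactly one outgoing edge. Suppose also that the paths continue with $\mathsf{assume}(b)$ in $A_1$ and $\mathsf{assume}(\neg b)$ in $A_2$. Replace $A_1$ and $A_2$ by the automaton obtained by identifying the two paths and identifying the two accepting nodes. Label the new accepting node with $\lambda_1(q_1^{\mathsf{ac}})\cup\lambda_2(q_2^{\mathsf{ac}})$ and $\max(\kappa_1(q_1^{\mathsf{ac}}),\kappa_2(q_2^{\mathsf{ac}}))$.

**Correct.** Report success if $\mathcal A$ satisfies conditions 1 and 3 of Theorem 4.3.

**Theorem 5.1 (Soundness of the algorithm).** *If the labeling procedure meets its contract and the algorithm above reports success, then $\vdash_\beta\{\varphi_{\mathsf{pre}}\}\ P\ \{\varphi_{\mathsf{post}}\}$ is valid.*

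## 6 Related Work

**Trace Abstraction & Union Bounds.** Trace abstraction originates with Heizmann et al. [2009]. Failure automata, the algorithm, and the statements of Theorems 4.2, 4.3, and 5.1 are due to Smith et al. [2019], who build on aHL [Barthe et al. 2016]. We derive Theorems 4.3 and 5.1 from Theorem 4.2 essentially as they do. What we replace is their proof of Theorem 4.2, which is the only published proof that we know of. Li et al. [2022] give a different probabilistic trace abstraction, in which randomness is part of the control flow, and relate sets of traces to Markov chains in that setting.

**Pre-Fixed Points & Error Credits.** The standard way to bound a failure probability in the presence of loops is to exhibit a nonnegative supermartingale, or a pre-fixed point of the one-step expectation operator [Takisaka et al. 2018; Wang et al. 2021]. The logic Eris [Aguirre et al. 2024] treats an error bound as a resource to be spent, and our language of payments follows theirs.

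These tools are the closest alternative route to Theorem 4.2. One would define a potential equal to $1$ on bad configurations and to the remaining budget on good ones, and check that it is nonnegative and does not increase in expectation. One would then appeal to a fixed-point characterization of the failure probability, or induct on the number of steps. Our proof needs neither the potential nor the fixed-point argument. From an intermediate configuration it bounds only the risk of the next step, and that bound is hypothesis (W3) itself.

**Conditional Borel–Cantelli & Privacy Filters.** Comparing the occurrence of events with the sum of their conditional probabilities goes back to Lévy's [1937] form of the Borel–Cantelli lemma, and Freedman [1973] gives quantitative versions. Halting an adaptive computation just before it exceeds a budget is also the idea behind privacy filters [Rogers et al. 2016; Whitehouse et al. 2023]. The last step of our proof is the elementary first-moment form of these ideas, and we claim no novelty for it.

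## 7 Conclusions and Future Directions

We have shown that the soundness of well-labeled failure automata follows from a telescoping sum and one union bound over the steps of a run. The argument also isolates what the labels must provide: a bound on the risk of each step, and costs that are nonnegative wherever an execution can go. Since the proof involves no transformations of automata, it may be a convenient starting point for a mechanized checker of failure automata.

## A Omitted Proofs

### A.1 Proof of Theorem 4.3

Let $s\in\varphi_{\mathsf{pre}}$. By conditions 1 and 2, then Theorem 4.2, then condition 3,

$$
[\![P]\!](s)(\overline{\varphi_{\mathsf{post}}})
\;\le\;\sum_i\sum_{\tau\in\mathcal L(A_i)}[\![\tau]\!](s)\big(\overline{\lambda_i(q_i^{\mathsf{ac}})}\big)
\;\le\;\sum_i\kappa_i(q_i^{\mathsf{ac}})(s)
\;\le\;\beta(s). \qquad ∎
$$

### A.2 Proof of Corollary 4.5

The proof of Theorem 4.2 uses (W2) only for edges enabled along executions from $s_0$. It uses the range of $\kappa$ only to know that the initial budget $B$ is nonnegative. Both facts are now hypotheses. ∎

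### A.3 Proof of Theorem 5.1

By Theorem 4.3, it suffices to show that every member of $\mathcal A$ is certified at all times. This holds initially. Trace preserves it by the contract, and Generalize preserves it by its side conditions.

For Merge, only the last node of the shared path gains an outgoing edge, and its two guards are complementary. The result is therefore an automaton. Condition (W1) holds because the maximum of two functions of the inputs is a function of the inputs.

Every edge of the result comes from $A_1$ or $A_2$ and keeps the labels of its source. It also keeps the labels of its target, unless that target is the accepting node. In that case $\kappa$ and $\lambda$ can only grow, so the cost does not decrease and the failure event does not grow. Thus (W2) and (W3) persist.

Finally, the initial assertion is unchanged, and the accepting assertion is a union of two subsets of $\varphi_{\mathsf{post}}$. ∎
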